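\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SP}{\textsf{SP}}
\newcommand{\FP}{\textsf{FP}}
\newcommand{\FPd}{\ensuremath{\mathsf{FP^{share}}}}
\newcommand{\FPs}{\ensuremath{\mathsf{FP^{split}}}}

\title{\bf The Limits of Tractable Profit Maximization over Multiple Attributes under Nested Logit Models}
\author{Claude}
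\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller chooses several attributes for each product, and each attribute trades demand against profit margin. Kleywegt and Shao reduced the static and the resource-constrained fluid versions of this problem to convex programs. Under the nested logit (NL) model their theorem needs extra conditions, which they verify, for a nest with dissimilarity $\gamma<1$, when its products share an unbounded attribute with identical parameters. We determine how far such conditions can be removed. The static problem needs none: for arbitrary sensitivities, dissimilarities and attribute bounds, we solve it to accuracy $\eps$ in time polynomial in the input length, the scale of the utilities and $\log(1/\eps)$. The same holds for the fluid problem if one additional change of attributes per resource is permitted. Without such changes there is a dichotomy. For $\gamma<1$ and no lower bound on a product's total disutility, the fluid problem is a convex program when the sensitivities in a nest differ by a factor of at most $(1+\sqrt\gamma)/(1-\sqrt\gamma)$, and it is strongly NP-hard for every larger factor. We classify all the other combinations of $\gamma$ and bounds as well. The convex reformulation extends to nesting trees of any depth.
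\end{abstract}

\section{Introduction}
\label{sec:introduction}

A seller of substitutable products usually controls more than their prices. The products also tend to form groups of close substitutes, whose members respond differently to the seller's decisions:
\begin{itemize}
\item An airline sets a fare and a change fee for each ticket type on a flight. The tickets compete mainly with each other, but their price sensitivities differ.
\item A hotel sets rates and cancellation terms for similar rooms. Each rate must stay within a published range, and the rooms are in limited supply.
\end{itemize}
The nested logit (NL) model is the standard description of such demand.

\citet{KS} introduced a static problem \SP{} and a multi-period fluid problem \FP{} with several continuous attributes per product. They gave convex conic reformulations under the multinomial logit (MNL), Markov chain and NL models. Their NL theorem has two hypotheses. Condition~(i), for nests with dissimilarity $\gamma\le1$, asks that an auxiliary system be solvable. They verify it when all products in the nest share an unbounded attribute with the same parameters. Condition~(ii) asks that every product in a nest with $\gamma>1$ have an attribute with no upper bound. The verified case includes neither example above.

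In this paper we settle what happens without these hypotheses. Let $\rho$ be the ratio of the largest to the smallest sensitivity in a nest. Say that a product has a \emph{floor} if all its attributes are bounded below, and a \emph{ceiling} if all are bounded above.

First, we enlarge the convex case from $\rho=1$ to
\[
\rho\ \le\ \rho^*(\gamma):=\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\qquad(\gamma<1),
\]
and we extend it to trees of any depth (Theorem~\ref{thm:convex}). At $\gamma=1/2$ the threshold is about $5.83$. For comparison, the condition of \citet{GW}, which concerns unconstrained pricing, allows $\rho\le2$.

Second, we solve \SP{} in polynomial time under the usual two-level model with no structural condition (Theorem~\ref{thm:static}). Even for pricing with bounds, the earlier guarantees known to us are polynomial in $1/\eps$, whereas ours is polynomial in $\log(1/\eps)$. With three levels the problem is NP-hard.

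Third, we show that the convex case is the whole tractable case of \FP{} in terms of $\gamma$, $\rho$ and the types of bounds. If $\gamma<1$, then floors, or any ratio above $\rho^*(\gamma)$, make \FP{} strongly NP-hard. If $\gamma>1$, then ceilings do (Theorem~\ref{thm:dichotomy}). This hardness comes from holding the attributes fixed throughout each period. With one extra change of attributes per resource, every two-level instance is tractable (Theorem~\ref{thm:split}).

Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:formulation} gives the formulations and results. Section~\ref{sec:remarks} contains examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Related Literature}
\label{sec:literature}

Apart from \citet{KS}, the closest papers treat price as the only attribute. We group them by method.

\emph{\underline{Concavity in Market Shares}:} \citet{SX} and \citet{DKT} showed that MNL profit is concave in the market shares. \citet{LH} proved this for the NL model with $\gamma\le1$ and one price sensitivity per nest. \citet{ZRT} treated generalized extreme value models with a common sensitivity. We use the same change of variables, but allow the sensitivities within a nest to differ.

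\emph{\underline{Optimality Conditions}:} \citet{GW} reduced unconstrained NL pricing to one adjusted markup per nest, and then to a single variable. They proved unimodality if $\gamma\ge1$ or $\rho\le1/(1-\gamma)$. The product of two share-weighted means that we bound in Lemma~\ref{lem:concave} also arises in their analysis. For multi-level trees without constraints, \citet{HL} gave conditions for a unique optimum, and \citet{LRT} gave an iteration that converges to a stationary point.

\emph{\underline{Approximation and Global Search}:} \citet{RRT} showed that price bounds can destroy unimodality and gave an approximation scheme whose size grows like $1/\eps$. Lemma~\ref{lem:path} is the multi-attribute form of the one-dimensional reduction used by them and by \citet{GW}. \citet{PMa} developed piecewise-linear approximations for generalized nested logit models. \citet{PMb} gave a branch-and-bound method for NL pricing with bounds and product-specific sensitivities. Under regularity assumptions it uses $O((C/\eps)^{N+1})$ nodes for $N$ nests, where $C$ depends on the instance. These two papers also allow linear constraints that couple prices, which we do not consider.

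\emph{\underline{Hardness}:} \citet{DGT} reduced \textsc{Partition} to several NL assortment problems, including one with no-purchase options inside the nests. A fixed product plays a similar role in our three-level reduction. \citet{ZHT} proved hardness of mixed logit pricing over a finite price grid. The decisions in both papers are discrete, while ours are continuous.

We also use the parametric method of \citet{Din} for ratios, and the ellipsoid method \citep{GLS}. Dividing a period among several decisions, which are generated as columns, is familiar from choice-based linear programs \citep{LvR}.

\section{Optimization of Product Attributes under Nested Logit Models}
\label{sec:formulation}

We work with scaled attributes, as in \citet{KS}. There are $J$ products, indexed by $j\in\cJ$. Product $j$ has a nonempty set $\cK_j$ of attributes. The value $x_{jk}$ of attribute $k$ lies in a nonempty closed interval $X_{jk}$, which may be unbounded. The margin of product $j$ is $\sum_{k\in\cK_j}\phi_kx_{jk}-\psi_j$, where $\phi_k>0$. Its \emph{disutility} is $z_j:=\sum_{k\in\cK_j}x_{jk}$. For a price attribute, $\phi_k$ is the reciprocal of the price sensitivity. The range of $z_j$ is an interval with endpoints $\underline z_j$ and $\overline z_j$. When finite, these are the floor and the ceiling of product $j$.

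The products are the leaves of a rooted tree, and the other non-root nodes are the nests. Nest $i$ has dissimilarity $\gamma_i>0$ and contains the set $\cJ_i$ of products below it. Let $\cA_j$ be the set of nests that contain $j$. Define
\[
V_j:=e^{-z_j},\qquad W_i:=\sum_{\nu\text{ child of }i}V_\nu,\qquad V_i:=W_i^{\gamma_i},\qquad G:=\sum_{\nu\text{ child of the root}}V_\nu .
\]
A customer buys nothing with probability $1/(1+G)$, and moves to a child $\nu$ of the root with probability $V_\nu/(1+G)$. From nest $i$ she moves to its child $\nu$ with probability $V_\nu/W_i$. Let $d_j(z)$ be the probability that she reaches product $j$. The model has \emph{two levels} if no nest lies below another. This is the NL model of \citet{KS}. A tree with no nests gives the MNL model.

The fluid problem has periods $t=0,\dots,T$ with $\lambda_t>0$ expected arrivals, and resources $r\in\cR$ with capacities $b_r$. One unit of product $j$ uses $a_{rj}$ units of resource $r$. All demand, margin and bound parameters may depend on $t$, and we omit $t$ when discussing a single period. The problem is
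\begin{align}
\max_x\quad&\sum_{t=0}^T\lambda_t\sum_{j\in\cJ}\Big(\sum_{k\in\cK_{jt}}\phi_{kt}x_{jkt}-\psi_{jt}\Big)d_{jt}(z_t)\tag{\FP}\\
\text{s.t.}\quad&\sum_{t=0}^T\lambda_t\sum_{j\in\cJ}a_{rj}d_{jt}(z_t)\le b_r\quad\forall\,r\in\cR,\qquad x_{jkt}\in X_{jkt}\quad\forall\,j,k,t.\nonumber
\end{align}
The static problem \SP{} is the case $T=0$, $\lambda_0=1$, $\cR=\varnothing$.

Suppose that $X_{jk}$ is unbounded above, $X_{jk'}$ is unbounded below, and $\phi_k>\phi_{k'}$. Raising $x_{jk}$ and lowering $x_{jk'}$ equally then makes any feasible instance unbounded, as \citet{KS} observed. \emph{We assume throughout that no such pair exists.} The attributes of a product can then be combined into one variable. Let
\[
c_{jk}:=\sum_{k'\in\cK_j}\ \sup_{x\in X_{jk'}}(\phi_{k'}-\phi_k)x-\psi_j,\qquad \cK_j^\circ:=\{k\in\cK_j:c_{jk}<\infty\}.
\]

\begin{lemma}
\label{lem:margin}
The set $\cK_j^\circ$ is nonempty. For each $z_j$ in its range, the largest margin of product $j$ at disutility $z_j$ is attained and equals
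\[
m_j(z_j):=\min_{k\in\cK_j^\circ}\,(\phi_kz_j+c_{jk}).
\]
\end{lemma}

This formula defines a concave, strictly increasing, piecewise-linear function on all of $\mathbb R$. Attributes that attain it are found by a linear program. We may therefore optimize over $z$, with profit per customer $\pi(z):=\sum_jd_j(z)m_j(z_j)$.

For statements about running time, the data are rational with encoding length $L$. For a node $\nu$, let $\Gamma_\nu$ be the product of $\gamma_i$ over the nests strictly above $\nu$. Let $M$ be the least integer that bounds every $\Gamma_\nu$, every $1/\Gamma_\nu$, and the absolute value of every floor and ceiling. An algorithm \emph{solves} a problem if, given $\eps\in(0,1)$, it does one of the following:
\begin{enumerate}
\item It correctly reports that the problem is infeasible.
\item It returns rational attributes that satisfy their bounds exactly, exceed no capacity by more than $\eps$, and earn at least $v^*-\eps$. Here $v^*$ is the supremum over exactly feasible solutions.
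\end{enumerate}
\emph{Polynomial time} means a number of bit operations polynomial in $L$, $M$ and $\log(1/\eps)$. The parameter $M$ appears because a weight such as $e^M$ has order $M$ digits. Our hardness results use the same notion of solving, and their instances have $M=O(L)$.

\subsection{\SP{} and \FP{} under the Multi-level NL Model}

We first pass to market shares. Write $d_0:=1-\sum_jd_j$, $p_i:=\sum_{j\in\cJ_i}d_j$ and $\Delta:=\{d:d>0,\ d_0>0\}$. Let $\omega_i:=\Gamma_i(1-\gamma_i)$. These numbers telescope along each path, so
\begin{equation}
\label{eq:telescope}
\Gamma_j+\sum_{i\in\cA_j}\omega_i=1.
\end{equation}
Put $p_j:=d_j$ for a product $j$. The model gives $V_\nu=p_\nu/d_0$ for a child of the root. For a child $\nu$ of nest $i$ it gives
\[
\Gamma_\nu\ln V_\nu=\Gamma_\nu\ln(p_\nu/p_i)+\Gamma_i\ln V_i .
\]
Conversely, for any $d\in\Delta$ these equations define weights with $\sum_{\nu\text{ child of }i}V_\nu=V_i^{1/\gamma_i}$ and $1+G=1/d_0$, and those weights produce the shares $d$. Hence $z\mapsto d(z)$ is a bijection from $\mathbb R^{J}$ onto $\Delta$. Summing along a path gives its inverse:
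\begin{equation}
\label{eq:inverse}
\Gamma_jz_j(d)=\ln d_0-\Gamma_j\ln d_j-\sum_{i\in\cA_j}\omega_i\ln p_i .
\end{equation}
Let $\Pi(d):=\sum_jd_jm_j(z_j(d))$. By Lemma~\ref{lem:margin} and \eqref{eq:inverse}, \FP{} is equivalent to
\begin{align}
\max_{d\in\Delta^{T+1}}\quad&\sum_{t=0}^T\lambda_t\Pi_t\big((d_{jt})_{j\in\cJ}\big)\tag{\FPd}\\
\text{s.t.}\quad&\sum_{t=0}^T\lambda_t\sum_{j\in\cJ}a_{rj}d_{jt}\le b_r&&\forall\,r\in\cR,\label{eq:resource}\\
&e^{-\Gamma_{jt}\overline z_{jt}}\,d_{0t}\le d_{jt}^{\Gamma_{jt}}\prod_{i\in\cA_j}p_{it}^{\omega_{it}}&&\forall\,j,t\text{ with a ceiling},\label{eq:ceiling}\\
&d_{jt}\le e^{-\underline z_{jt}}\,d_{0t}^{1/\Gamma_{jt}}\prod_{i\in\cA_j}p_{it}^{-\omega_{it}/\Gamma_{jt}}&&\forall\,j,t\text{ with a floor}.\label{eq:floor}
\end{align}

The \emph{sensitivity ratio} $\rho_i$ of nest $i$ is the largest of the numbers $\phi_k/\Gamma_j$, for $j\in\cJ_i$ and $k\in\cK_j^\circ$, divided by the smallest. With two levels, $\Gamma_j$ is constant on a nest and cancels. Consider the following conditions.

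\medskip
\noindent\textbf{Condition (A).} For every product $j$,
\[
\sum_{i\in\cA_j}\max\{\omega_i,0\}\,\frac{(1+\rho_i)^2}{4\rho_i}\ \le\ 1 .
\]
\noindent\textbf{Condition (B).} No product in a nest with $\gamma_i<1$ has a floor, and no product in a nest with $\gamma_i>1$ has a ceiling.
\medskip

For $\gamma<1$ and $\rho\ge1$, the inequality $(1-\gamma)(1+\rho)^2\le4\rho$ is equivalent to $\rho\le\rho^*(\gamma)$. So with two levels, (A) says exactly that $\rho_i\le\rho^*(\gamma_i)$ whenever $\gamma_i<1$. In a deeper tree with all $\gamma_i<1$, \eqref{eq:telescope} shows that (A) holds if $\rho_i\le\rho^*(\Gamma_j)$ for all $j\in\cJ_i$. The number of levels matters only through $\Gamma_j$.

\begin{lemma}
\label{lem:concave}
Under Condition (A), $\Pi$ is concave on $\Delta$.
\end{lemma}

The next theorem collects the consequences.

\begin{theorem}
\label{thm:convex}
Consider a tree of any depth, and suppose that (A) and (B) hold in every period. Then \FPd{} is a convex program, and:
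\begin{enumerate}
\item If \FPd{} is infeasible, so is \FP.
\item Otherwise \FPd{} has an optimal solution $d^*$. Attributes that attain the margins of Lemma~\ref{lem:margin} at $z(d^*)$ are optimal for \FP.
\item \FP{} can be solved in polynomial time.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the products of a nest in a two-level model share an attribute $k$ with $X_{jk}=\mathbb R$. Then they have no floors, and each $m_j$ is affine with slope $\phi_k$, so $\rho_i=1$. This is the case in which \citet{KS} verify their Condition~(i). Their Condition~(ii) is the second half of (B). For the MNL model, (A) and (B) are vacuous. Note also that (B) permits bounds on individual attributes, provided one attribute of the product is free in the relevant direction.
\end{remark}

\subsection{\SP{} under the Two-level NL Model}

We now drop (A) and (B). A product attached to the root is treated as a nest with $\gamma_i=1$. The first lemma confines the search to a box, and the second confines it to one polygonal path per nest.

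\begin{lemma}
\label{lem:truncate}
In a two-level model, for each $\delta\in(0,1)$ one can compute an integer $Z\le\poly(L,M,\log(1/\delta))$ with the following property. For every $z$ within the floors and ceilings there is $z'\in[-Z,Z]^J$, also within them, such that $\|d(z')-d(z)\|_1\le\delta$ and $\pi(z')\ge\pi(z)-\delta$.
\end{lemma}

\begin{lemma}
\label{lem:path}
For each $\mu\in\mathbb R$, the function $e^{-z_j}(m_j(z_j)-\mu)$ has a unique maximizer $\zeta_j(\mu)$ on the range of $z_j$. The map $\zeta_j$ is continuous, nondecreasing and onto that range. Both $\zeta_j$ and $m_j\circ\zeta_j$ are piecewise linear, with $O(|\cK_j|)$ rational pieces computable in polynomial time. In a two-level model, if $z$ is within the floors and ceilings and gives the same $W_i$ as $\zeta(\mu)$, then
\[
\sum_{j\in\cJ_i}e^{-z_j}m_j(z_j)\ \le\ \sum_{j\in\cJ_i}e^{-\zeta_j(\mu)}m_j(\zeta_j(\mu)).
\]
\end{lemma}

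The objective may have several local maxima along the path. However, it is analytic on a complex neighborhood of each short segment. A polynomial of degree logarithmic in $1/\eps$ can therefore take the place of a grid.

\begin{theorem}
\label{thm:static}
The following hold for \SP.
\begin{enumerate}
\item Under the two-level model, \SP{} can be solved in polynomial time for arbitrary dissimilarities, sensitivities and attribute bounds.
\item Under the three-level model, \SP{} is NP-hard, even if every product has one attribute, every $\phi_k=1$ and every $\gamma_i=1/2$.
\end{enumerate}
\end{theorem}

\subsection{\FP{} under the Two-level NL Model}

Each way of violating (A) or (B) allows a nest that behaves like a binary variable. For a nest with weight $V=W^\gamma$, let $S:=W^{\gamma-1}\sum_je^{-z_j}m_j(z_j)$. The nest contributes $S/(1+G)$ to the profit.

\begin{lemma}
\label{lem:gadget}
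Let $\gamma>0$ and $\rho$ be rational, and consider one of these cases:
\begin{enumerate}
\item[(a)] $\gamma<1$, sensitivity ratio $\rho>\rho^*(\gamma)$, and no bounds;
\item[(b)] $\gamma<1$, all $\phi_k=1$, and one floor as the only bound;
\item[(c)] $\gamma>1$, all $\phi_k=1$, and one ceiling as the only bound.
\end{enumerate}
There is a nest of this kind, with two single-attribute products and rational data, and there are constants $\theta$, $h$, $c>0$ and $0<V^-<V^+$, such that all admissible attributes satisfy
\[
E:=h+\theta V-S\ \ge\ c\,\min\{1,(V-V^-)^2,(V-V^+)^2\}.
\]
Moreover, $E=0$ is attained both with $V=V^-$ and with $V=V^+$. The numbers $\theta,h,V^\pm$ can be computed to $n$ digits in time polynomial in $n$.
\end{lemma}

Together with Theorem~\ref{thm:convex}, this gives a complete classification.

\begin{theorem}
\label{thm:dichotomy}
Fix rational $\gamma>0$ and $\rho\ge1$. Fix also whether floors are allowed and whether ceilings are allowed. Consider the two-level instances of \FP{} that obey these choices and have $\gamma_i=\gamma$ and $\rho_i\le\rho$ in every nest.
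\begin{enumerate}
\item This class can be solved in polynomial time, through the convex program \FPd, in each of the following cases:
\begin{enumerate}
\item $\gamma=1$;
\item $\gamma<1$, $\rho\le\rho^*(\gamma)$, and floors are not allowed;
\item $\gamma>1$, and ceilings are not allowed.
\end{enumerate}
\item In every other case the following hold, already with one period, one attribute per product and two products per nest:
\begin{enumerate}
\item With a single resource, the class is NP-hard.
\item With arbitrarily many resources, it is strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time polynomial in $L$, $M$ and $1/\eps$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Finally, let \FPs{} be the relaxation of \FP{} in which each period $t$ may be divided into finitely many parts. Each part has its own attribute vector, and the expected arrivals in the parts sum to $\lambda_t$. Its value is at least that of \FP. Under (A) and (B) the two values agree, as one sees by averaging the shares within each period.

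\begin{theorem}
\label{thm:split}
Under the two-level model, \FPs{} can be solved in polynomial time for arbitrary dissimilarities, sensitivities, attribute bounds and numbers of resources. The solution returned uses at most $T+1+|\cR|$ attribute vectors over the whole horizon.
\end{theorem}

\section{Remarks}
\label{sec:remarks}

\emph{\underline{The size of the threshold}:} The table lists the largest sensitivity ratio covered by each explicit condition in a two-level model.
\begin{center}
\begin{tabular}{lcccc}
\hline
&resources&$\gamma=0.25$&$\gamma=0.5$&$\gamma=0.81$\\
\hline
\citet{KS}&yes&1&1&1\\
\citet{GW}&no&1.33&2&5.26\\
Theorem~\ref{thm:convex}&yes&3&5.83&19\\
\hline
\end{tabular}
\end{center}

\emph{\underline{Examples beyond the threshold}:} The threshold is also exact in two senses that need no complexity assumption.

\begin{example}
Concavity fails for every $\rho>\rho^*(\gamma)$. Take one nest with two products, $\phi_1=1$ and $\phi_2=\rho$. At a point with $d_1=d_2$, evaluate \eqref{eq:hessian} below in the direction $\xi=(1+\gamma^{-1/2},\,1-\gamma^{-1/2})$. The result is a positive multiple of $(1+\rho)-(\rho-1)/\sqrt\gamma$, which is negative.
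\end{example}

\begin{example}
In unconstrained two-level pricing with $\rho_i\le\rho^*(\gamma_i)$, Lemma~\ref{lem:concave} shows that every local maximum is global and that the optimal shares form a convex set. For a larger ratio, take the nest of Lemma~\ref{lem:gadget}(a) and add $h-\theta$ to both margins. The profit becomes $h-E/(1+V)$. It is maximized at $V=V^-$ and at $V=V^+$, and at no weight in between. So $\rho^*(\gamma)$ is the best possible replacement for the constant $1/(1-\gamma)$ of \citet{GW}.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Under the two-level NL model, the static multi-attribute problem is tractable without structural conditions, and so is the fluid problem with divisible periods. With indivisible periods, each class defined by $\gamma$, $\rho$ and the types of bounds is either convex in the market shares or strongly NP-hard. The convex case extends to any depth.

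Some questions remain. Our running times for the fluid problems rely on the ellipsoid method, and we have not tested the algorithms numerically. We do not know whether \FPd{} has a compact exponential-cone representation all the way up to the threshold. For deeper trees, Condition~(A) is sufficient, but we do not claim that it is necessary for each tree. Overlapping nests are not covered.

\begin{thebibliography}{99}
\small
\bibitem[Davis et~al.(2014)]{DGT} J.~M. Davis, G.~Gallego and H.~Topaloglu. Assortment optimization under variants of the nested logit model. \emph{Operations Research} 62(2):250--273, 2014.
\bibitem[Dinkelbach(1967)]{Din} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science} 13(7):492--498, 1967.
\bibitem[Dong et~al.(2009)]{DKT} L.~Dong, P.~Kouvelis and Z.~Tian. Dynamic pricing and inventory control of substitute products. \emph{Manufacturing \& Service Operations Management} 11(2):317--339, 2009.
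\bibitem[Gallego and Wang(2014)]{GW} G.~Gallego and R.~Wang. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. \emph{Operations Research} 62(2):450--461, 2014.
\bibitem[Garey and Johnson(1979)]{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem[Gonzalez(1985)]{Gon} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38:293--306, 1985.
\bibitem[Gr\"otschel et~al.(1988)]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Huh and Li(2015)]{HL} W.~T. Huh and H.~Li. Pricing under the nested attraction model with a multistage choice structure. \emph{Operations Research} 63(4):840--850, 2015.
\bibitem[Kleywegt and Shao(2021)]{KS} A.~J. Kleywegt and H.~Shao. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193, July 2020, revised December 2021.
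\bibitem[Li et~al.(2015)]{LRT} G.~Li, P.~Rusmevichientong and H.~Topaloglu. The $d$-level nested logit model: Assortment and price optimization problems. \emph{Operations Research} 63(2):325--342, 2015.
\bibitem[Li and Huh(2011)]{LH} H.~Li and W.~T. Huh. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. \emph{Manufacturing \& Service Operations Management} 13(4):549--563, 2011.
\bibitem[Liu and van Ryzin(2008)]{LvR} Q.~Liu and G.~van Ryzin. On the choice-based linear programming model for network revenue management. \emph{Manufacturing \& Service Operations Management} 10(2):288--310, 2008.
\bibitem[Pham and Mai(2026a)]{PMa} H.~G. Pham and T.~Mai. Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220, 2026.
\bibitem[Pham and Mai(2026b)]{PMb} H.~G. Pham and T.~Mai. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023, 2026.
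\bibitem[Rayfield et~al.(2015)]{RRT} W.~Z. Rayfield, P.~Rusmevichientong and H.~Topaloglu. Approximation methods for pricing problems under the nested logit model with price bounds. \emph{INFORMS Journal on Computing} 27(2):335--357, 2015.
\bibitem[Song and Xue(2007)]{SX} J.-S. Song and Z.~Xue. Demand management and inventory control for substitutable products. Working paper, Duke University, 2007.
\bibitem[Szyld(2006)]{Szy} D.~B. Szyld. The many proofs of an identity on the norm of oblique projections. \emph{Numerical Algorithms} 42:309--323, 2006.
\bibitem[Zhang et~al.(2018)]{ZRT} H.~Zhang, P.~Rusmevichientong and H.~Topaloglu. Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. \emph{Operations Research} 66(6):1559--1570, 2018.
\bibitem[Zhu et~al.(2026)]{ZHT} H.~Zhu, T.~He and M.~Tawarmalani. Optimal pricing under logit-based choice model. arXiv:2611.37009, 2026.
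\end{thebibliography}

\appendix
\section{Proofs}

We use the ellipsoid method in two standard forms \citep[Sections 3.2 and 4.3]{GLS}.
\begin{itemize}
\item[(E1)] Suppose that a polynomial-time routine, given a rational point of a rational box, either accepts it or returns a rational linear inequality that it violates. In time polynomial in the encoding length of the box and $\log(1/\upsilon)$, one finds either an accepted point, or returned inequalities whose solution set in the box has volume less than $\upsilon$.
\item[(E2)] Suppose that a concave Lipschitz function on a full-dimensional rational polytope can be evaluated to any precision in polynomial time. Then it can be maximized to within $\eps$ in time polynomial in the encoding length, the logarithm of the Lipschitz constant, and $\log(1/\eps)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:margin}}

\begin{proof}
The number $c_{jk}$ is finite exactly when every attribute with a larger $\phi$ is bounded above and every attribute with a smaller $\phi$ is bounded below. If some attribute is unbounded above, take one with the largest $\phi$ among those. It lies in $\cK_j^\circ$ by the standing assumption. Otherwise, an attribute with the smallest $\phi$ lies in $\cK_j^\circ$.

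By linear programming duality, the largest margin at disutility $z_j$ is attained and equals
\[
\min_{\sigma\in\mathbb R}\Big\{\sigma z_j+\sum_{k\in\cK_j}\sup_{x\in X_{jk}}(\phi_k-\sigma)x-\psi_j\Big\}.
\]
The function in braces is convex and piecewise linear. Its breakpoints and the finite endpoints of its domain are among the $\phi_k$, and its domain contains some $\phi_k$. So the minimum is attained at $\sigma=\phi_k$ for some $k\in\cK_j^\circ$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:concave}}

\begin{proof}
Choose $k(j)\in\cK_j^\circ$ for each $j$, and put $f_j:=\phi_{k(j)}/\Gamma_j$. For $D\in(0,\infty)^J$ write $D_i:=\sum_{j\in\cJ_i}D_j$, and let
\[
F(D):=\sum_jf_jD_j\Big(\Gamma_j\ln D_j+\sum_{i\in\cA_j}\omega_i\ln D_i\Big).
\]
By \eqref{eq:telescope} and \eqref{eq:inverse}, $\Pi(d)$ is the minimum over all such choices of $\sum_jc_{j,k(j)}d_j-d_0F(d/d_0)$. The perspective of a convex function is convex, and a minimum of concave functions is concave. It is therefore enough to show that $F$ is convex.

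Take a direction with coordinates $D_j\xi_j$, and let $\bar\xi_i:=\sum_{j\in\cJ_i}D_j\xi_j/D_i$. In this direction the second derivative of $D_j\ln D_j$ is $D_j\xi_j^2$. The second derivative of $D_j\ln D_i$ is
\[
D_j(2\xi_j\bar\xi_i-\bar\xi_i^2)=D_j\big(\xi_j^2-(\xi_j-\bar\xi_i)^2\big).
\]
By \eqref{eq:telescope}, the second derivative of $F$ is
\begin{equation}
\label{eq:hessian}
\sum_jf_jD_j\xi_j^2-\sum_i\omega_i\sum_{j\in\cJ_i}f_jD_j(\xi_j-\bar\xi_i)^2 .
\end{equation}

Fix a nest $i$, and let $\E$ denote the average over $\cJ_i$ with weights $D_j/D_i$. Put $y:=\xi-\E\xi$. We claim that
\begin{equation}
\label{eq:projection}
\E[fy^2]\ \le\ \E[f]\,\E[1/f]\,\E[f\xi^2]\ \le\ \frac{(1+\rho_i)^2}{4\rho_i}\,\E[f\xi^2].
\end{equation}
The first inequality reflects the fact that a nontrivial projection and its complement have equal norms \citep{Szy}. The second is Kantorovich's inequality. Both have short direct proofs.

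Let $H:=1/\E[1/f]$. Since $\E y=0$, the Cauchy--Schwarz inequality gives
\[
(\E[fy])^2=(\E[(f-H)y])^2\le\E\big[(f-H)^2/f\big]\,\E[fy^2]=(\E f-H)\,\E[fy^2].
\]
Hence
\[
\E[f\xi^2]\ \ge\ \min_{s\in\mathbb R}\E[f(y+s)^2]=\E[fy^2]-\frac{(\E[fy])^2}{\E f}\ \ge\ \frac{H}{\E f}\,\E[fy^2],
\]
which is the first inequality. Next let $a:=\min_{j\in\cJ_i}f_j$. From $a\le f\le\rho_ia$ we get $f+\rho_ia^2/f\le(1+\rho_i)a$. Averaging and applying the arithmetic--geometric mean inequality gives $4\rho_i\E[f]\,\E[1/f]\le(1+\rho_i)^2$. This proves \eqref{eq:projection}.

In \eqref{eq:hessian}, the nests with $\omega_i\le0$ contribute nonnegative terms. Drop them, and apply \eqref{eq:projection} to the other nests. The second derivative is then at least
\[
\sum_jf_jD_j\xi_j^2\Big(1-\sum_{i\in\cA_j}\max\{\omega_i,0\}\frac{(1+\rho_i)^2}{4\rho_i}\Big),
\]
which is nonnegative by (A).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

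\begin{proof}
By (B), the exponents of the shares on the right sides of \eqref{eq:ceiling} and \eqref{eq:floor} are nonnegative. By \eqref{eq:telescope}, they sum to one. The right sides are thus positive multiples of weighted geometric means of affine functions, and so they are concave. With Lemma~\ref{lem:concave}, this shows that \FPd{} is a convex program. Its equivalence with \FP{} was shown in Section~\ref{sec:formulation}. It remains to prove attainment and the running time.

\emph{Attainment.} Let $d'$ be feasible, and let $\bar d$ be a limit point of a maximizing sequence in the closure of $\Delta^{T+1}$. For $\delta\in(0,1]$, the point $d(\delta):=(1-\delta)\bar d+\delta d'$ lies in $\Delta^{T+1}$. By convexity and continuity it is feasible, and its objective value satisfies $g(\delta)\ge(1-\delta)v^*+\delta g(1)$. Hence $v^*<\infty$ and $g(\delta)\to v^*$ as $\delta\downarrow0$. Since $g$ is concave and at most $v^*$, it is nonincreasing.

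Every share at $d(\delta)$ is at least a constant times $\delta$, so $z_{jt}=O(\ln(1/\delta))$ as $\delta\downarrow0$. Thus the products with $\bar d_{jt}=0$ contribute $o(1)$ to $g$. If $\bar d_{jt}>0$, then \eqref{eq:inverse} gives $\Gamma_{jt}z_{jt}=\ln d_{0t}(\delta)+O(1)$. The contributions of these products are bounded above. If some $\bar d_{0t}=0$, then at least one of them tends to $-\infty$, which is impossible. So every $\bar d_{0t}>0$.

Using dots for derivatives in $\delta$, the right derivative of $g$ is
\[
\sum_t\lambda_t\sum_j\big(\dot d_{jt}\,m_{jt}(z_{jt})+m_{jt}'\,d_{jt}\dot z_{jt}\big),
\]
where $m'_{jt}$ is one of finitely many slopes. Each $d_{jt}\dot z_{jt}$ is bounded by \eqref{eq:inverse}, because $d_{jt}\le p_{it}$ for $i\in\cA_j$. If $\bar d_{jt}>0$, the term $\dot d_{jt}m_{jt}(z_{jt})$ is bounded too. If $\bar d_{jt}=0$, let $\nu$ be the highest node on the path to $j$ whose share vanishes at $\bar d$. Telescoping in \eqref{eq:inverse} gives $\Gamma_{jt}z_{jt}=\Gamma_{\nu t}\ln(1/\delta)+O(1)$. Since $\dot d_{jt}=d'_{jt}>0$, that term tends to $+\infty$. This contradicts the monotonicity of $g$. So $\bar d\in\Delta^{T+1}$, and $\bar d$ is feasible and optimal by continuity.

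\emph{Running time.} Put $U_\nu:=\Gamma_\nu\ln V_\nu$. For a nest $i$ with children $\nu$,
\[
U_i=\Gamma_i\gamma_i\ln\sum_\nu e^{U_\nu/(\Gamma_i\gamma_i)},\qquad \frac{V_\nu}{W_i}=e^{(U_\nu-U_i)/\Gamma_\nu}.
\]
The first expression is $1$-Lipschitz in the maximum norm and is within $M\ln J$ of $\max_\nu U_\nu$. So the logarithms of all shares, including $d_0$, are $\poly(L,M)$-Lipschitz in $z$ and have size $\poly(L,M)$ at $z=0$.

Let $\Delta_\tau$ be the polytope on which all $d_{jt}$ and $d_{0t}$ are at least $\tau$. On $\Delta_\tau$, the objective and constraint functions have values and Lipschitz constants at most $(2/\tau)^{\poly(L,M)}$. Let $d^\circ$ be the shares obtained by setting each $z_{jt}$ to the point of its range nearest to zero. They are all at least $2^{-\poly(L,M)}$.

Suppose that the problem is feasible, with optimal solution $d^*$. The point $(1-\delta)d^*+\delta d^\circ$ satisfies \eqref{eq:ceiling} and \eqref{eq:floor}, and its shares are at least $\delta2^{-\poly(L,M)}$. Its objective value is at least $(1-\delta)v^*-\delta2^{\poly(L,M)}$. Taking $\delta=1/2$ shows that $v^*\le2^{\poly(L,M)}$. Taking $\delta$ small then gives a computable $\tau$, with $\log(1/\tau)$ polynomial, such that some point of $\Delta_\tau$
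\begin{itemize}
\item satisfies \eqref{eq:ceiling} and \eqref{eq:floor},
\item satisfies \eqref{eq:resource} with $b_r+\eps/2$ in place of $b_r$, and
\item has objective value at least $v^*-\eps/4$.
\end{itemize}

Subtract from the objective $Q$ times the total violation of these constraints. The result is concave. Maximize it over $\Delta_\tau$ to within $\eps/4$ by (E2). Let $P$ bound the absolute value of the objective on $\Delta_\tau$. If the problem is feasible, the point $d$ found has objective value at least $v^*-\eps/2$ and total violation at most $(2P+1)/Q$. So by evaluating the violation we can either report infeasibility or confirm that it is at most $2(2P+1)/Q$.

In the latter case, $z(d)$ misses the floors and ceilings by at most $(2/\tau)^{\poly(L,M)}/Q$ once $Q$ is large. Round $z(d)$ to a nearby rational point within them. By the Lipschitz bounds above, a value of $Q$ and a precision with polynomially many digits ensure that the violation, and the resulting changes in profit and resource use, are each below $\eps/4$. Lemma~\ref{lem:margin} then gives the attributes.
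\end{proof}

\subsection{Proof of Lemma~\ref{lem:truncate}}

\begin{proof}
Let $N$ be a positive integer with $\beta:=Je^{M-N/M}\le1$, and put $Z:=MN$. Given $z$, define
\[
s:=\max\{0,\ln G(z)-N\},\qquad \hat z_j:=z_j+s/\gamma_i\quad(j\in\cJ_i),\qquad z_j':=\min\{\hat z_j,\overline z_j,Z\}.
\]
Since $e^{-\gamma_i\hat z_j}\le G(\hat z)\le e^N$, we have $\hat z_j\ge-Z$. Thus $z'\in[-Z,Z]^J$, and $z'$ respects the floors and ceilings. The step from $z$ to $\hat z$ multiplies all nest weights by $e^{-s}$, and $G(\hat z)=e^N$ if $s>0$. Hence $\|d(\hat z)-d(z)\|_1\le e^{-N}$.

The step from $\hat z$ to $z'$ only increases weights. It increases $W_i$ by at most $Je^{-Z}$ if $s=0$, and by at most $Je^M$ if $s>0$. With $G':=G(z')$, the increase is at most $\beta(1+G')^{1/\gamma_i}$ in both cases. It follows that $V_i$ increases by at most $M\beta^{1/M}(1+G')$. For $\gamma_i\le1$ this uses the subadditivity of $W^{\gamma_i}$, and for $\gamma_i>1$ it uses the mean value theorem.

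Write $d_j=D_j/(1+G)$, where $D_j=V_jW_i^{\gamma_i-1}$. For $l\in\cJ_i$,
\[
\sum_{j\in\cJ_i}\Big|\frac{\partial D_j}{\partial V_l}\Big|\le(1+|\gamma_i-1|)W_i^{\gamma_i-1}\le2M\,\frac{\partial V_i}{\partial V_l}.
\]
Therefore $\|d(z')-d(\hat z)\|_1\le(2M+1)(G'-G(\hat z))/(1+G')$. Altogether,
\[
\|d(z')-d(z)\|_1\le\delta_N:=e^{-N}+3JM^2\beta^{1/M}.
\]

Choose $H\le2^{\poly(L)}$ such that $|m_j(y)|\le H(1+|y|)$ for all $j$ and $y$. We have $z'_j\ge\min\{z_j,Z\}$, so a margin falls only if $z_j>Z$. For such a product, $d_j(z)\le V_j^{\min\{\gamma_i,1\}}\le e^{-z_j/M}$. The function $(1+y)e^{-y/M}$ decreases for $y\ge M$. Hence
\[
\pi(z)-\pi(z')\le H(1+Z)\big(\delta_N+2Je^{-N}\big).
\]
This bound and $\delta_N$ are both at most $\delta$ for some $N\le\poly(L,M,\log(1/\delta))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
The one-sided derivatives of $e^{-y}(m_j(y)-\mu)$ have the sign of $\mu-(m_j(y)-m_j'(y))$. The function $m_j-m_j'$ is strictly increasing and piecewise linear. It jumps upward at the kinks of $m_j$, and it tends to $\pm\infty$ as $y\to\pm\infty$. So $\zeta_j$ is its generalized inverse, projected onto the range of $z_j$. This gives the stated properties of $\zeta_j$.

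For the last claim, sum the inequalities $e^{-z_j}(m_j(z_j)-\mu)\le e^{-\zeta_j(\mu)}(m_j(\zeta_j(\mu))-\mu)$ over $j\in\cJ_i$, and add $\mu W_i$ to both sides.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}, Part 1}
\label{app:static}

\begin{proof}
Let $\delta:=\eps/5$. Intersect all ranges with $[-Z,Z]$, which loses at most $\delta$ by Lemma~\ref{lem:truncate}. Let $\pi^*$ be the maximum of $\pi$ on the resulting box. Then $|\pi^*|\le P:=H(1+Z)$, with $H$ as in the proof of that lemma. For rational $\theta\in[-P,P]$,
\begin{equation}
\label{eq:dinkelbach}
(1+G(z))(\pi(z)-\theta)=-\theta+\sum_iW_i^{\gamma_i-1}\sum_{j\in\cJ_i}e^{-z_j}\big(m_j(z_j)-\theta\big).
\end{equation}
We first maximize \eqref{eq:dinkelbach} to within $\delta$. This can be done nest by nest.

Apply Lemma~\ref{lem:path} to the truncated ranges. The path $\zeta$ joins the lowest corner of the box to the highest, so it attains every possible value of $W_i$. Hence the term of nest $i$ has a maximizer on the path. Cut the path into $O(Z\sum_j|\cK_j|)$ segments, so that on each of them every $z_j$ varies by at most $1/2$, and both $z_j$ and $m_j(z_j)$ are affine in a parameter $\sigma\in[0,1]$.

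Fix a segment, and extend these affine functions to complex $\sigma$. For $|\sigma|\le2$ we have $|z_j(\sigma)-z_j(0)|\le1$. Therefore
\[
\operatorname{Re}W_i(\sigma)\ge e^{-Z-1}\cos1>0,\qquad|W_i(\sigma)|\le Je^{Z+1}.
\]
So the term of nest $i$, defined with the principal power, is analytic on this disc. Its modulus there is at most some $B$ with $\log B\le\poly(L,M,Z)$. By Cauchy's estimate, its Taylor polynomial of degree $n$ at zero has error at most $B2^{-n}$ on $[0,1]$.

Take $n=\lceil\log_2(8JB/\delta)\rceil$. Arithmetic on truncated power series gives rational approximations to the coefficients, with total error at most $\delta/(8J)$, in polynomial time. A rational polynomial can be maximized over $[0,1]$ to within $\delta/(2J)$ in polynomial time, by isolating the real roots of its derivative. In each nest, keep the point with the largest polynomial value over all segments. This gives a rational $z$ that maximizes \eqref{eq:dinkelbach} to within $\delta$.

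If $\theta\le\pi^*$, the maximum of \eqref{eq:dinkelbach} is nonnegative, and so $\pi(z)\ge\theta-\delta$. Evaluate $\pi(z)$ to within $\delta$ and compare the result with $\theta-2\delta$. This certifies either that $\theta>\pi^*$ or that $\pi(z)\ge\theta-3\delta$. Bisection on $\theta$, down to an interval of length $\delta$, yields $z$ with $\pi(z)\ge\pi^*-4\delta$. Lemma~\ref{lem:margin} gives the attributes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadget}}

\begin{proof}
Let $\kappa:=1/\gamma-1>-1$. In case (a), take $m_1=z_1$ and $m_2=\rho z_2$. In cases (b) and (c), take $m_1=z_1+A$ and $m_2=z_2$, where $A:=(5+2\kappa)/\kappa$. Impose $z_1\ge1$ in case (b), and $z_1\le1$ in case (c).

Along the path $\zeta(\mu)$, the weight $V(\mu)$ has strictly negative one-sided derivatives and takes every attainable value. By Lemma~\ref{lem:path}, it is enough to prove the inequality on this path.

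Let $R:=\sum_je^{-\zeta_j}m_j(\zeta_j)$, and let $\bar m:=R/W$ be the average margin. Each product is either held at its bound or satisfies $m_j-\phi_j=\mu$. Hence $R'(\mu)=\mu W'(\mu)$. Differentiating $S=W^{\gamma-1}R$ gives
\begin{equation}
\label{eq:slope}
S'(\mu)=\vartheta(\mu)V'(\mu),\qquad\vartheta(\mu):=\mu-\kappa\big(\bar m(\mu)-\mu\big).
\end{equation}
The function $\vartheta$ is continuous. We claim that it tends to $\pm\infty$ as $\mu\to\pm\infty$, that $\vartheta'<0$ on some nonempty bounded interval $(\mu_1,\mu_2)$, and that its one-sided derivatives are positive outside $[\mu_1,\mu_2]$.

\emph{Case (a).} Here $\zeta_1=1+\mu$ and $\zeta_2=1+\mu/\rho$. The share of product 2 within the nest is $q=1/(1+e^{-\mu(1-1/\rho)})$, and $\bar m=\mu+1+(\rho-1)q$. So $\vartheta(\mu)-\mu$ is bounded, and
\[
\vartheta'=1-\kappa\,\frac{(\rho-1)^2}{\rho}\,q(1-q).
\]
At $\mu=0$ we have $q=1/2$. The inequality $\rho>\rho^*(\gamma)$ is equivalent to $\kappa(\rho-1)^2>4\rho$, so $\vartheta'(0)<0$. The claim follows, since $q(1-q)$ decreases strictly to zero as $|\mu|$ grows.

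\emph{Cases (b) and (c).} Here $\zeta_2=1+\mu$. If $\kappa(A-\mu)\le0$, then $\zeta_1=1+\mu-A$, both margins equal $\mu+1$, and $\vartheta=\mu-\kappa$. On the half-line $\kappa(A-\mu)>0$, which contains $0$, we have $\zeta_1=1$. There the share of product 1 is $q=1/(1+e^{-\mu})$, and $\vartheta=\mu-\kappa-\kappa q(A-\mu)$. The limits of $\vartheta$ follow, because $1+\kappa>0$. On this half-line,
\[
\frac{\vartheta'}{q(1-q)}=2+\kappa+(1+\kappa)e^\mu+e^{-\mu}-\kappa(A-\mu).
\]
The right side is strictly convex on $\mathbb R$ and tends to $+\infty$ in both directions. It equals $-1$ at $\mu=0$ and is positive at $\mu=A$. So it is negative exactly on a bounded interval inside the half-line, and the claim follows.

We finish with the classical common-tangent construction. For $\theta\in[\vartheta(\mu_2),\vartheta(\mu_1)]$, let $\mu_\ell\le\mu_1$ and $\mu_r\ge\mu_2$ be the outer solutions of $\vartheta(\mu)=\theta$. The function $S-\theta V$ has derivative $(\vartheta-\theta)V'$. So it increases up to $\mu_\ell$, then decreases, then increases up to $\mu_r$, and then decreases.

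Let $\chi(\theta)$ be its value at $\mu_r$ minus its value at $\mu_\ell$. At $\theta=\vartheta(\mu_2)$ the second increasing stretch is empty, so $\chi<0$. At $\theta=\vartheta(\mu_1)$ the first decreasing stretch is empty, so $\chi>0$. By \eqref{eq:slope},
\[
\chi'(\theta)=V(\mu_\ell)-V(\mu_r)\ge V(\mu_1)-V(\mu_2)>0.
\]
Let $\theta$ be the unique zero of $\chi$, and let $h$ be the common maximum value. Put $V^-:=V(\mu_r)$ and $V^+:=V(\mu_\ell)$.

Then $E\ge0$ on the path, with equality exactly at $\mu_\ell<\mu_1$ and $\mu_r>\mu_2$. Near these two points, $\vartheta'$ and $|V'|$ lie between positive constants. So $E$ grows at least quadratically in $V-V^\pm$ there. Outside these neighborhoods, the monotonicity pattern bounds $E$ below by a positive constant. This gives $c$.

Finally, $\mu_\ell$, $\mu_r$ and $\theta$ are zeros of monotone functions whose slopes are bounded away from zero near those zeros. Nested bisection in fixed neighborhoods computes them, and hence $h$ and $V^\pm$, to $n$ digits in time polynomial in $n$.
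\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy} and of Theorem~\ref{thm:static}, Part 2}

\begin{proof}
Part 1 of Theorem~\ref{thm:dichotomy} follows from Theorem~\ref{thm:convex}. Every other class admits one of the nests of Lemma~\ref{lem:gadget}. Fix that nest. The constants in $O(\cdot)$ below depend only on it. Adding a constant to both margins adds the same constant to $\theta$ and leaves $h$, $V^\pm$ and $E$ unchanged. So we may arrange either $\theta\ge h+1$ or $\theta\le-1$.

We reduce from two NP-complete problems.
\begin{itemize}
\item \textsc{Partition} \citep{GJ}. Given positive integers $w_1,\dots,w_n$ with sum $\Lambda$, decide whether some of them sum to $\Lambda/2$. Here put $\alpha_i:=w_i/\Lambda$ and $V^\circ:=(V^-+V^+)/2$.
\item Restricted exact cover \citep{Gon}. Given $n$ triples on $n$ elements, with each element in exactly three triples, decide whether some of the triples cover each element exactly once. Here put $\Lambda:=n$, $\alpha_i:=1/n$ and $V^\circ:=(2V^-+V^+)/3$.
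\end{itemize}
We may assume that $\Lambda$ exceeds any fixed constant. Set $\eps:=\Lambda^{-5}$.

Take $n$ copies of the nest. In copy $i$, translate both attributes by a rational $\sigma_i$, moving the bound and the margin functions with them. This multiplies $V$ and $S$ by $\tilde\alpha_i:=e^{-\gamma\sigma_i}$. Choose $\sigma_i$ with $O(\log\Lambda)$ digits so that $\tilde\alpha_i=\alpha_i(1+O(\eps))$. Then $M=O(\log\Lambda)$. Let $V_i,S_i,E_i$ denote the quantities of copy $i$ before this multiplication. Let $\cV,\cS,\cE$ be their sums with weights $\tilde\alpha_i$. Then
\begin{equation}
\label{eq:block}
\cS=h+\theta\cV-\cE+O(\eps),\qquad\cE\ge0.
\end{equation}
Call copy $i$ \emph{high} if $V_i$ is nearer to $V^+$ than to $V^-$. We use three facts.
\begin{enumerate}
\item[(F1)] Given a solution of the combinatorial problem, put the chosen copies at $V^+$ and the others at $V^-$, all with $E_i=0$. Then $\cE=0$ and $\cV=V^\circ+O(\eps)$.
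\item[(F2)] If $\cE=O(\Lambda\eps)$, then each $E_i=O(\Lambda^{-3})$, because $\alpha_i\ge1/\Lambda$. By Lemma~\ref{lem:gadget}, each $V_i$ is within $O(\Lambda^{-3/2})$ of $V^-$ or $V^+$.
\item[(F3)] For \textsc{Partition}, suppose in addition that $\cV=V^\circ+O(\Lambda^{-3/2})$. Then the $\alpha_i$ of the high copies sum to $1/2+O(\Lambda^{-3/2})$. This sum is a multiple of $1/\Lambda$, so it equals $1/2$.
\end{enumerate}
In each reduction we show that, if the combinatorial problem has a solution, then the high copies in any valid output form one. A candidate solution is easily checked, so this decides the problem.

\emph{One resource.} Use \textsc{Partition}, with $\theta\ge h+1$, $T=0$ and $\lambda_0=1$. Attach the copies to the root. Total sales are $s:=\cV/(1+\cV)$. By \eqref{eq:block}, the profit is
\begin{equation}
\label{eq:profit}
h+(\theta-h)s-\frac{\cE+O(\eps)}{1+\cV}.
\end{equation}
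Let $s^\circ:=V^\circ/(1+V^\circ)$. Every product uses one unit of the resource. Choose a rational capacity $b=s^\circ+O(\eps)$, rounded up far enough that any point described in (F1) is feasible. If a partition exists, the output has profit at least $h+(\theta-h)s^\circ-O(\eps)$, and it has $s\le s^\circ+O(\eps)$. By \eqref{eq:profit}, $s=s^\circ+O(\eps)$ and $\cE=O(\eps)$. Now (F2) and (F3) apply. This proves part 2(a).

\emph{Many resources.} Use exact cover, with one copy per triple, and otherwise the same setting. There is one resource per element. A product uses one unit of each resource in the triple of its nest. Choose $b_r=3s^\circ/n+O(\eps)$, again rounded up so that any point described in (F1) is feasible.

Suppose that an exact cover exists. The uses of all resources sum to $3s$, so the output has $s\le s^\circ+O(n\eps)$. By \eqref{eq:profit}, $s\ge s^\circ-O(\eps)$ and $\cE=O(n\eps)$. Each use is at most $3s^\circ/n+O(\eps)$, and their sum is at least $3s^\circ-O(\eps)$. So each use equals $3s^\circ/n+O(n\eps)$. Multiplying by $n(1+\cV)$ gives, for every element $r$,
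\[
\sum_{i:\ r\in\text{triple }i}V_i=2V^-+V^++O(n^2\eps).
\]
By (F2), exactly one of these three copies is high. So the high copies form an exact cover. All numbers in the instance have $O(\log n)$ digits, and $1/\eps=n^5$. This proves part 2(b).

\emph{Three levels and no resources.} Use \textsc{Partition} and the nest of case (b), with $\gamma=1/2$ and $\theta\le-1$. The root has one child, a nest with dissimilarity $1/2$. The children of this nest are the $n$ copies and one further product. That product has its attribute fixed at $0$ and has margin $m_0$. With $y:=\sqrt{1+\cV}\ge1$, the profit is $(m_0+\cS)/(y+y^2)$. Put
\[
y^\circ:=\sqrt{1+V^\circ},\qquad C:=-\frac{\theta(y^\circ)^2}{1+2y^\circ}>0,
\]
and choose a rational $m_0=\theta-h-C+O(\eps)$. By \eqref{eq:block}, the profit equals
\[
f(y)-\frac{\cE+O(\eps)}{y+y^2},\qquad f(y):=\frac{\theta y^2-C}{y+y^2}.
\]
We have $(y+y^2)^2f'(y)=\theta y^2+C(1+2y)$. This concave quadratic is positive at zero and has a simple root at $y^\circ$. So $f$ increases up to $y^\circ$ and decreases afterwards, and $f''(y^\circ)<0$. If a partition exists, then by (F1) the output has profit at least $f(y^\circ)-O(\eps)$. This forces $y=y^\circ+O(\sqrt\eps)$ and $\cE=O(\eps)$. Now (F2) and (F3) apply. This proves part 2 of Theorem~\ref{thm:static}.
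\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}

\begin{proof}
By Lemma~\ref{lem:truncate}, there is a polynomially bounded $Z$ with the following property. Any feasible solution of \FPs{} can be moved into $[-Z,Z]^J$, part by part, so that it loses at most $\eps/4$ in profit and respects the capacities $b'_r:=b_r+\eps/4$.

An admissible vector $z$ in this box defines a \emph{column} $(\varpi,u)$ of period $t$, where $\varpi=\lambda_t\pi_t(z)$ and $u_r=\lambda_t\sum_ja_{rj}d_{jt}(z)$. Choose $P$, with polynomially many digits, so that $|\sum_t\varpi_t|\le P-1$ for every choice of one column per period. Let $Q:=4(2P+1)/\eps$ and $\delta:=\eps/12$. For $\eta\in[0,Q]^{\cR}$ define
\[
g(\eta):=\eta^\top b'+\sum_{t=0}^T\ \max_{(\varpi,u)\text{ of period }t}\big(\varpi-\eta^\top u\big).
\]
If \FPs{} is feasible with value $v^*$, then weak duality gives
\begin{equation}
\label{eq:weak}
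\min g\ \ge\ \max\{v^*-\eps/4,\,-P\}.
\end{equation}

Each inner maximum is a static problem on the box, with $\psi_{jt}$ replaced by $\psi_{jt}+\sum_r\eta_ra_{rj}$. For rational $\eta$, the algorithm of Appendix~\ref{app:static} finds a near-optimal column for each period. Round these columns to rationals, finely enough that the total profit and each total resource use change by at most $\eps/4$. With polynomially many digits of accuracy, they give an affine function
\[
\ell(\eta'):=\eta'^\top b'+\sum_t(\varpi_t-\eta'^\top u_t)\qquad\text{with}\qquad\ell(\eta)\ge g(\eta)-\delta.
\]
The coefficients of all such functions have a common bound with polynomially many digits.

Given a level $\omega$, run (E1) on $[0,Q]^{\cR}$ with the following routine. At a point $\eta$, compute $\ell$. Accept if $\ell(\eta)\le\omega$, and otherwise return the inequality $\ell\le\omega$. Let $\upsilon$ be the volume of a cube of side at most $Q$ on which every possible $\ell$ varies by at most $\delta$. If a point is accepted, then $\min g\le\omega+\delta$. If not, the maximum of the generated functions is at least $\omega-\delta$ everywhere on $[0,Q]^{\cR}$, since otherwise their inequalities would all hold on such a cube. Bisect on $\omega$ down to an interval of length $\delta$. This produces polynomially many functions with
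\[
\min_\eta\max_\ell\ell(\eta)\ \ge\ \min g-3\delta.
\]

Let $(\varpi_{tn},u_{tn})$ be all the rounded columns generated. Find a basic optimal solution of
\begin{align*}
\max_{\tau\ge0,\ s\ge0}\quad&\sum_{t,n}\tau_{tn}\varpi_{tn}-Q\sum_rs_r\\
\text{s.t.}\quad&\sum_{t,n}\tau_{tn}u_{tn}-s\le b',\qquad\sum_n\tau_{tn}=1\quad\forall\,t.
\end{align*}
By linear programming duality, its value is the minimum over $[0,Q]^{\cR}$ of $\eta^\top b'+\sum_t\max_n(\varpi_{tn}-\eta^\top u_{tn})$. This is at least $\min g-\eps/4$.

If \FPs{} is feasible, then \eqref{eq:weak} gives $\sum\tau_{tn}\varpi_{tn}\ge v^*-\eps/2$ and $\sum_rs_r\le(2P+1)/Q=\eps/4$. So we report infeasibility if $\sum_rs_r>\eps/4$. Otherwise we use the attributes of column $n$ for the fraction $\tau_{tn}$ of period $t$. After allowing for the rounding, the profit is at least $v^*-\eps$, and no capacity is exceeded by more than $\eps$. The linear program has $T+1+|\cR|$ rows, so at most that many $\tau_{tn}$ are positive.
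\end{proof}

\end{document}
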